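# HOLOS: Diffuse Attention with Randomized Rounding Can Be Computed Bit for Bit in Subquadratic Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Sampled attention such as MEROS has an error bound for one layer, but a deep network can amplify any error. We show that the error can be removed. Suppose that outputs are rounded with a random offset, as in stochastic rounding, that values are bounded, and that no weight outside a few exactly computed keys exceeds $\kappa/N$. We introduce HOLOS, which with high probability returns **exactly the rounded outputs of dense attention** on $N$ tokens. At fixed $\kappa$, precision and value dimension, its expected cost per query is $\tilde O(\min_k\{k+\sqrt N\,T_k\})$, where $T_k$ is the Frobenius distance of the far-field attention matrix from rank $k$. One head therefore takes $\tilde O(N^{3/2})$ logit evaluations and other real operations. It takes $\tilde O(N^{4/3})$ when the logits are inner products of bounded vectors of any dimension. A network of any depth whose heads meet these conditions is reproduced bit for bit, with no Lipschitz assumption. For algorithms that access logits only by evaluating them, we prove matching lower bounds for both exponents and for every decay profile of $T_k$.

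> **What HOLOS offers** for diffuse attention with randomized rounding
> - **Identical outputs.** With high probability, every activation equals that of the dense rounded network.
> - **Subquadratic cost.** Up to logarithms, the bound on the share of logits evaluated halves when the image side doubles.
> - **Optimality.** With black-box logits, the dependence on $N$ and on the spectral decay is optimal up to logarithms.

## 1 Introduction

Yu et al. [1] observe that high-resolution vision transformers spread most of their attention thinly over distant tokens. Their operator, MEROS, reads nearby keys exactly and samples the rest. Its error bound halves with each doubling of the image side.

That bound concerns one layer, whereas a user needs the whole network to keep its output. The two can behave differently. In separate experiments on DINOv3-B in [1], moving from 1024 to 4096 px lowers the error of one layer from .180 to .052, while the error of the final features goes from .156 to .186. Lipschitz estimates can connect the two, but they grow exponentially with depth.

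We ask whether a sampled operator can make no error at all. Networks store activations at finite precision. If a fast operator returns the same rounded numbers as dense attention, later layers have nothing to amplify. The obstacle is that some of the $N$ outputs lie within about $1/N$ of a rounding threshold, far below the resolution of sampling. On a fixed grid, this forces quadratic cost (Proposition 1).

A random offset of the grid removes the obstacle. Few outputs then lie near a threshold, and each query can enlarge its sample until its rounding is settled. This takes about $\sqrt N$ keys on average. To do better, we learn the dominant singular directions of the attention matrix from few entries and sample only the remainder. We call the resulting operator HOLOS, Greek for "whole". Our contributions are the following.

- We prove a cost law for exact, randomly rounded, diffuse attention in terms of the spectrum of the far field (Theorem 1). It needs no bound on query or key norms and allows masks and position biases.
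- We derive the exponents $3/2$ for diffuse attention and $4/3$ for bounded queries and keys, and extend exactness to whole networks (Corollaries 1 and 2).
- We show that the law and both exponents are optimal when logits are accessed by evaluation (Theorem 2).

## 2 Related Work

**Approximate attention.** Sampling [1–4], thinning [5] and sparse-plus-low-rank methods [6] approximate one layer. Their general bounds are polynomial in the inverse error, so a uniform error of $1/N$ gives no saving. Closest to us are MEROS, whose split into exact and far keys we adopt, and Li [4], who enlarges nested samples until an error target is certified. Neither recovers the dense rounded output.

**High-precision attention.** Alman and Song [7] reach inverse-polynomial error in almost linear time for dimension $O(\log N)$ and entries $o(\sqrt{\log N})$. Gupta et al. [8] reach it in subquadratic time in constant dimension. Such precision settles randomized rounding, so these are the best earlier results for our problem. Hardness results for general inputs appear in [7–9]. To our knowledge, no subquadratic algorithm for exact rounded attention was known in unrestricted dimension.

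**Absorbing sampling error.** Sampling error can be hidden in injected Gaussian noise, which gives closeness in distribution [10, 11]. We require equality on the same offsets. Refining a computation until its rounding is settled is Ziv's strategy [12]. Saks and Zhou [13] randomize rounding to make approximations reproducible. Subsampled Metropolis tests compare sequential estimates with a random threshold and use control variates [14]. Our confidence intervals follow the HulC [15].

**Low-rank approximation.** We use adaptive row sampling [16], leverage-score regression [17], and the idea of removing a low-rank part before sampling [18]. Adaptive sampling normally reads the whole matrix. Sublinear methods use structure such as positive semidefiniteness [19] or incoherence [20], whereas Lemma 2 needs only diffuseness. One of our hard instances uses hidden orthogonal clusters, as in [21].

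## 3 Method

Section 3.1 defines the task, and Section 3.2 shows why the offset is needed. Section 3.3 states the cost law, and Section 3.4 gives the operator. Longer proofs are in Appendix B.

### 3.1 Rounded Attention and Its Far Field

Consider one head with $N$ queries, $N$ keys, logits $s_{ij}\in[-\infty,\infty)$ and values $\mathbf v_j\in[-1,1]^d$. Write

$$Z_i=\sum_je^{s_{ij}}>0,\qquad p_{ij}=e^{s_{ij}}/Z_i,\qquad \mathbf o_i=\sum_jp_{ij}\mathbf v_j .$$

Each query has a given set of at most $n_{\rm ex}$ *exact keys*, such as its tile and the global tokens. Its other keys are *far*. The far-field matrix has entries $P_{ij}=p_{ij}$ on far pairs and $0$ elsewhere. Put

$$T_k=\min_{\operatorname{rank}B\le k}\|P-B\|_F .$$

The input is **$\kappa$-diffuse**, for $1\le\kappa\le N$, if $P_{ij}\le\kappa/N$ for all $i,j$. Then $T_k^2\le\|P\|_F^2\le\kappa$. Up to a constant factor in $\kappa$, this condition follows from the hypothesis of the resolution law in [1, Corollary 1].

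Given a step $\Delta\in(0,1]$ and offsets $u_{ib}\in[0,1)$, the task is to return all the *codes*

$$y_{ib}=\lfloor o_{ib}/\Delta+u_{ib}\rfloor,\qquad i\le N,\ b\le d .$$

We call the offsets *random* if each is uniform given the input. They may depend on one another. Independent offsets give stochastic rounding. One shared offset gives an ordinary quantizer with a random zero point.

A *step* is one logit evaluation or $d$ operations on real numbers, including exponentials, floors and random draws. In a standard head of dimension $d$, a step takes $O(d)$ time. Let $h=d/\Delta$ and $\ell=\lceil C\log(2Nd/\delta)\rceil$, where $\delta\in(0,1)$ is the allowed error probability and $C$ is a large absolute constant. The notation $\tilde O$ hides powers of $\ell$.

### 3.2 A Fixed Grid Forces Quadratic Cost

**Proposition 1 (Fixed grid).** *Let $N$ be even, $d=1$ and all offsets equal $1/2$. Suppose an algorithm accesses logits only by evaluation and is correct with probability $3/4$ on every 2-diffuse input. Then it evaluates at least $N^2/4$ logits in expectation on some input.*

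*Derivation.* Set all logits to $0$, half of the values to $0$ and half to $\Delta$. Every output is $\Delta/2$ and every code is $1$. Lowering any of the $N^2/2$ logits of keys with value $\Delta$ changes one code. On the original input, the algorithm must therefore read each of them with probability at least $1/2$. ∎

### 3.3 The Cost of Exact Outputs

**Theorem 1 (Cost law).** *Given $\kappa$ and $\delta$, HOLOS has the following properties on every $\kappa$-diffuse input.*

*(i) For every choice of offsets, all its codes are correct with probability at least $1-\delta$.*

*(ii) With random offsets, its expected number of steps is $\tilde O(NM)$, where*

$$M=n_{\rm ex}+\kappa h^2+\min_{1\le k\le\sqrt N}\bigl(k+h\sqrt N\,T_k\bigr). \tag{1}$$

*On any input, it takes at most $\tilde O(N^2)$ steps.*

The operator is not told the spectrum or the best $k$.

**Corollary 1 (Two exponents).** *With random offsets, the expected number of steps per query is*

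*(i) $\tilde O(n_{\rm ex}+h\sqrt{\kappa N})$ on every $\kappa$-diffuse input;*

*(ii) $\tilde O((\kappa h)^{2/3}N^{1/3})$ if $s_{ij}=\mathbf q_i^\top\mathbf k_j$ with $\|\mathbf q_i\|^2,\|\mathbf k_j\|^2\le R$ in any dimension, there are no exact keys, $\kappa=e^{2R}$ and $\kappa h\le N^{1/4}$.*

*Derivation.* (i) If $\kappa h^2\le N$, take $k=1$ in (1). Otherwise use the bound $\tilde O(N^2)$.

(ii) Since $Z_i\ge Ne^{-R}$, the input is $\kappa$-diffuse. The map $\phi(\mathbf x)=(\mathbf x^{\otimes j}/\sqrt{j!})_{j\ge0}$ satisfies $e^{s_{ij}}=\langle\phi(\mathbf q_i),\phi(\mathbf k_j)\rangle$, and these feature vectors have squared norm at most $e^R$. So $(e^{s_{ij}})$ has nuclear norm at most $Ne^R$, and $P$ has nuclear norm at most $\kappa$. Its singular values beyond the $k$th are at most $\kappa/k$, which gives $T_k^2\le\kappa^2/k$. Take $k=\lfloor(\kappa h)^{2/3}N^{1/3}\rfloor\le\sqrt N$ and note that $\kappa h^2\le(\kappa h)^{2/3}N^{1/3}$. ∎

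**Corollary 2 (Whole networks).** *Let a network make $H$ calls to rounded attention, with arbitrary computations between them. Fix an image. Suppose that in the dense run every call has values in $[-1,1]^d$, is $\kappa$-diffuse and has random offsets. Use HOLOS in every call, with error probability $\delta/(NH^2)$ and the same offsets. Then all activations equal those of the dense run with probability at least $1-\delta$. The expected number of attention steps is $\tilde O(N\sum\mathbb E M)$, summed over the calls of the dense run.*

*Derivation.* Until a call errs, both networks give the same input to every call. By Theorem 1(i), some call errs with probability at most $\delta/(NH)$. Theorem 1(ii) bounds the work on the dense inputs. The work after an error is $\tilde O(HN^2)$, which adds $\tilde O(N)$ in expectation. ∎

Depth thus affects the overhead of each call only through $\log H$. One offset per layer, drawn before inference, is enough.

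### 3.4 HOLOS for Exact Attention

A *run* of the operator may learn from at most $n$ fully read rows, where $1\le n\le1400\,\ell\sqrt N$. Set

$$m=\lceil50(\kappa+n)\ell\rceil,\qquad \rho=20\sqrt{\kappa(\kappa+n)} .$$

The proofs exclude certain events, called *failures*, of total probability $O(Nd\ell)e^{-\ell}$ per run. In expectations, residuals and row counts are taken to be zero after a failure.

**Rough normalizers.** Estimate each $Z_i$ from its exact keys and $m$ uniformly drawn keys, weighting the far ones by $N/m$. Each sampled term is at most $\kappa Z_i/m$. By the Chernoff bound, the estimates satisfy $\tilde Z_i\in[Z_i/2,3Z_i/2]$, barring failure. The matrix $A=\operatorname{diag}(Z_i/\tilde Z_i)P$ can then be read at one logit per entry. Its rows $\mathbf a_i$ satisfy

$$0\le A_{ij}\le\frac{2\kappa}N,\qquad \|\mathbf a_i\|^2\le\frac{4\kappa}N,\qquad \min_{\operatorname{rank}B\le k}\|A-B\|_F\le2T_k. \tag{2}$$

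For a subspace $W$, let $\mathbf a_i^\perp$ be the part of $\mathbf a_i$ orthogonal to $W$, and let $\Phi(W)=\sum_i\|\mathbf a_i^\perp\|^2$.

**Predicting rows from a few keys.** Rows already read are used to predict all the others.

**Lemma 1 (Predictor).** *Let $W$ be spanned by at most $n$ known rows. In $\tilde O(Nm)$ steps one can build a distribution $\pi$ on keys with $\pi_j\ge1/(2N)$, and a linear map $\Pi:\mathbb R^N\to W$ that reads at most $m$ coordinates. Barring failure, the residuals $\mathbf r_i=\mathbf a_i-\Pi\mathbf a_i$ satisfy*

$$\|\mathbf r_i\|^2\le\frac{40\kappa}N,\qquad r_{ij}^2\le\frac{\rho^2\pi_j}{2N}\le\rho^2\pi_j^2 . \tag{3}$$

*Moreover, $\mathbb E\sum_i\|\mathbf r_i\|^2\le3\Phi(W)$. If $\mathbf g$ has $t$ nonzero entries, computing $\Pi^\top\mathbf g$ takes $O(n(t+m))$ operations.*

**Finding badly predicted rows.** Computing all residual norms would take $N^2$ logits. We instead use *probes*

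$$\mathbf g=\sum_{s=1}^m\varepsilon_s\,\mathbf e_{J_s}/\sqrt{m\pi_{J_s}},$$

with independent keys $J_s\sim\pi$ and fair signs $\varepsilon_s$. A *round at level $\theta$* builds a predictor and draws $G=\lceil200(3+2N/m)\ell\rceil$ independent probes. Each row independently picks a uniform probe $\mathbf g$ and is selected with probability $\min\{1,(\mathbf r_i^\top\mathbf g)^2/\theta\}$.

One probe for all rows could miss important columns, and one probe per row would cost too much to prepare. The pool of $G$ probes avoids both problems.

**Lemma 2 (One round).** *For $\theta\ge40\kappa/N$, a round takes $\tilde O(Nm)$ steps and selects at most $3\Phi(W)/\theta$ rows in expectation. The span $W'$ of $W$ and these rows satisfies $\mathbb E\,\Phi(W')\le4T_k^2+10k\theta$ for every $k$.*

**The rounding test.** Put $v_{j0}=1$ and $\mathbf v^b=(v_{jb})_j$ for $0\le b\le d$. Let $x_{ib}=\sum_je^{s_{ij}}v_{jb}/\tilde Z_i$, so that $o_{ib}=x_{ib}/x_{i0}$ and $x_{i0}\ge2/3$. Let $x^{\rm ex}_{ib}$ be the contribution of the exact keys. From $t$ independent keys $J_s\sim\pi$, shared by all queries, form

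$$\mathbf g_b=\frac1t\sum_{s=1}^t\frac{v_{J_sb}}{\pi_{J_s}}\mathbf e_{J_s},\qquad \hat x_{ib}=x_{ib}^{\rm ex}+\mathbf a_i^\top\bigl(\mathbf g_b+\Pi^\top(\mathbf v^b-\mathbf g_b)\bigr). \tag{4}$$

This is a dense pass over $t$ sampled keys and $m$ keys with corrected values.

Repeat (4) independently $16\ell$ times. Let $w_{ib}$ be the range of the estimates plus $2\rho/t$. Using the first estimate, define the interval

$$I_{ib}=\frac{\hat x_{ib}}{\max(\hat x_{i0},2/3)}\pm\frac32(w_{ib}+w_{i0}).$$

Query $i$ *finishes* if, for each $1\le b\le d$, all points of $I_{ib}$ have the same code. We apply this test to unfinished queries for $t=1,2,4,\ldots\le N$, then compute any remaining queries densely.

**Lemma 3 (Rounding test).** *Fix normalizers as above and a predictor satisfying (3). For any offsets, all returned codes are correct, barring failure. With random offsets, the expected number of steps is*

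$$\tilde O\Bigl(N(n_{\rm ex}+m+h\rho)+hN\sum_i\|\mathbf r_i\|\Bigr).$$

> **Algorithm 1.** One run, with row limit $n$ and final level $\theta_*$.
> 1. Estimate the normalizers and set $W=\{0\}$.
> 2. For $\theta=40\kappa,20\kappa,10\kappa,\ldots,\theta_*$, perform a round. Abandon the run if more than $n$ rows have been selected in total. Otherwise read the new rows and add them to $W$.
> 3. Build a predictor for the final $W$.
> 4. Apply the rounding tests and return the codes.

HOLOS starts $\ell$ independent runs for every power of two $n\le1400\,\ell\sqrt N$ and every level $\theta_*=40\kappa2^{-j}\ge40\kappa/N$ with integer $j\ge0$. It interleaves these $O(\ell^3)$ runs and dense attention step by step, and returns the first complete answer.

## 4 The Cost Law Is Optimal

Let $d=1$ and $n_{\rm ex}=0$, let the offsets be independent, and let $N$ be even and larger than an absolute constant. An algorithm knows the values and offsets, evaluates logits adaptively, and may compute without limit. It *solves* a class if it returns all codes with probability at least $3/4$ on every input of the class. Its cost is its largest expected number of evaluations on the class.

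**Theorem 2 (Lower bounds).**

*(i) Let $1\ge\tau_1\ge\dots\ge\tau_N=0$, and suppose that $M_\tau=\min_k(k+\sqrt N\,\tau_k/\Delta)$ is at least $4000$. Solving the 2-diffuse inputs with $T_k\le\tau_k$ for all $k\ge1$ costs $\Omega(NM_\tau)$.*

*(ii) Let $\Delta\ge N^{-1/4}$. Solving the inputs $s_{ij}=\mathbf q_i^\top\mathbf k_j$ with vectors in the unit ball of $\mathbb R^{\lfloor\sqrt N\rfloor}$ costs $\Omega(N^{4/3}\Delta^{-2/3})$. This holds even if inner products between any two of the vectors may be evaluated.*

At fixed $\Delta$, part (i) matches (1) for every profile. Restricting to $k\le\sqrt N$ changes the minimum by only a constant factor, because $k=1$ already gives $O(\sqrt N)$.

Taking $\tau_k=1$ for $k<N$ gives $\Omega(\min\{N^2,N^{3/2}/\Delta\})$. Both parts of Corollary 1 are therefore tight in $N$ and $\Delta$, up to logarithms. Part (ii) also covers methods that cluster or thin keys by comparing them with one another.

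## 5 Conclusion

With randomized rounding, a diffuse far field is enough to reproduce a dense network bit for bit at subquadratic cost. With black-box logits, the spectral decay of the far field determines that cost.

The results are asymptotic, and we report no experiments. The bound improves on dense attention only when $N$ is well above $\kappa h^2$, which at 8 bits exceeds current image sizes. Exactness refers to correctly rounded real-arithmetic attention, and diffuseness is assumed rather than checked. The lower bounds use logits of polynomially large rank and do not cover algorithms that exploit the coordinates of the keys.

# Appendix

## A Notation and Tools

The leverage scores of a subspace $W\subset\mathbb R^N$ are $\lambda_j=\max\{w_j^2:\mathbf w\in W,\ \|\mathbf w\|\le1\}$. They sum to $\dim W$. We use four published facts.

**(F1) Chernoff bound.** Let $X$ be a sum of independent variables in $[0,\beta]$ with $\mathbb EX\le\mu$. For $0<\epsilon\le1$, $\Pr[|X-\mathbb EX|>\epsilon\mu]\le2e^{-\epsilon^2\mu/(3\beta)}$.

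**(F2) Leverage scores [22].** Given $n$ vectors spanning $W$, estimates $\tilde\lambda_j\in[\lambda_j/2,3\lambda_j/2]$ for all $j$ can be computed with probability $2/3$ in $\tilde O(Nn+n^3)$ operations. Medians of $O(\ell)$ repetitions reduce the failure probability to $e^{-\ell}$.

**(F3) Matrix Chernoff bound [23].** Suppose independent positive semidefinite $D\times D$ matrices have norm at most $\beta$ and expected sum $I$. Their sum has an eigenvalue below $1/2$ with probability at most $De^{-1/(8\beta)}$.

**(F4) Lower tail [24].** The mean of $G$ independent copies of $\xi\ge0$ is below $\mathbb E\xi/2$ with probability at most $\exp(-G(\mathbb E\xi)^2/(8\,\mathbb E\xi^2))$.

## B Proofs

### B.1 Proof of Lemma 1

If $W=\{0\}$, take $\pi$ uniform and $\Pi=0$. The claims follow from (2). Otherwise use (F2) and set

$$\pi_j=\frac1{2N}+\frac{\tilde\lambda_j}{2\sum_l\tilde\lambda_l}\ge\max\Bigl(\frac1{2N},\frac{\lambda_j}{6n}\Bigr).$$

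Draw $J_1,\dots,J_m\sim\pi$ independently, and let $S\mathbf x=(x_{J_s}/\sqrt{m\pi_{J_s}})_{s\le m}$. Then $\mathbb E\|S\mathbf x\|^2=\|\mathbf x\|^2$.

*Two events.* In an orthonormal basis of $W$, the form $\|S\mathbf w\|^2$ is a sum of $m$ independent rank-one forms of norm at most $6n/m$. Also, $\|S\mathbf a_i\|^2$ has mean at most $4\kappa/N$ and summands at most $8\kappa^2/(Nm)$. By (F3) and (F1), except with probability $3Ne^{-\ell}$,

$$\|S\mathbf w\|^2\ge\tfrac12\|\mathbf w\|^2\quad(\mathbf w\in W),\qquad \|S\mathbf a_i\|^2\le8\kappa/N\quad(i\le N).$$

*The map.* Let the rows of $B$ be the known rows, and put $\Pi=B^\top(SB^\top)^+S$. Then $\Pi\mathbf x$ minimizes $\|S(\mathbf x-\mathbf w)\|$ over $\mathbf w\in W$. By the first event, $\Pi$ fixes $W$ and

$$\|\Pi\mathbf x\|^2\le2\|S\Pi\mathbf x\|^2\le2\|S\mathbf x\|^2 .$$

*Residuals.* We have $\mathbf r_i=\mathbf a_i^\perp-\Pi\mathbf a_i^\perp$, a difference of orthogonal vectors. Hence

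$$\|\mathbf a_i^\perp\|^2\le\|\mathbf r_i\|^2\le\|\mathbf a_i^\perp\|^2+2\|S\mathbf a_i^\perp\|^2. \tag{5}$$

Taking expectations and summing gives $3\Phi(W)$.

The second event gives $\|\Pi\mathbf a_i\|^2\le16\kappa/N$, so $\|\mathbf r_i\|^2\le2(4+16)\kappa/N$. For single entries,

$$(\Pi\mathbf a_i)_j^2\le16\kappa\lambda_j/N\le96n\kappa\pi_j/N,\qquad A_{ij}^2\le8\kappa^2\pi_j/N .$$

Thus $r_{ij}^2\le200\kappa(\kappa+n)\pi_j/N$, which proves (3).

*Cost.* The scores and the pseudoinverse take $\tilde O(Nn+mn^2)=\tilde O(Nm)$ operations, because $n^2=\tilde O(N)$. The formula for $\Pi$ gives the cost of $\Pi^\top\mathbf g$. ∎

### B.2 Proof of Lemma 2

Fix a predictor satisfying (3) and (5).

*Selection probabilities.* Fix a row with $\mathbf r_i\ne0$. Put $z=\|\mathbf r_i\|^2/\theta\le1$, $X=(\mathbf r_i^\top\mathbf g)^2/\theta$ and $\xi=\min(1,X)$. Expanding over the signs gives

$$\mathbb EX=z,\qquad \mathbb EX^2\le3z^2+\frac1{m\theta^2}\sum_j\frac{r_{ij}^4}{\pi_j}.$$

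We bound the last term in two ways. By (3), it is at most $z\rho^2/(2Nm\theta)\le z$. Since $\pi_j\ge1/(2N)$, it is also at most $(2N/m)z^2$.

The first bound and the Cauchy–Schwarz inequality give

$$\mathbb E\xi\ge\mathbb E\frac X{1+X}\ge\frac{(\mathbb EX)^2}{\mathbb EX+\mathbb EX^2}\ge\frac z5 .$$

The second gives $\mathbb E\xi^2\le(3+2N/m)z^2$.

Given the probes, rows are selected independently. The probability $q_i$ for row $i$ is the mean of $\xi$ over the $G$ probes. By (F4) and (5), except with probability $Ne^{-\ell}$,

$$q_i\ge\|\mathbf a_i^\perp\|^2/(10\theta)\quad\text{for all }i. \tag{6}$$

Also $\mathbb Eq_i\le z$. Lemma 1 therefore bounds the expected number of selected rows by $3\Phi(W)/\theta$.

*The new span.* We follow the argument of [16]. Fix probes satisfying (6), and let $\eta_i$ indicate that row $i$ is selected. Define $\hat A$ by its rows

$$\hat{\mathbf a}_i=(\mathbf a_i-\mathbf a_i^\perp)+(\eta_i/q_i)\,\mathbf a_i^\perp\in W',$$

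omitting the last term when $\mathbf a_i^\perp=0$. Let $U$ hold the top $k$ left singular vectors of $A$, and let $U_i$ be its $i$th row. The rows of $UU^\top\hat A$ lie in $W'$, so

$$\Phi(W')\le\|A-UU^\top\hat A\|_F^2=\|(I-UU^\top)A\|_F^2+\|U^\top(A-\hat A)\|_F^2 .$$

The first term is at most $4T_k^2$ by (2). The rows of $A-\hat A$ are independent and centered, with second moments at most $10\theta$ by (6). The second term therefore has expectation at most $10\theta\sum_i\|U_i\|^2=10k\theta$.

*Cost.* Computing $\mathbf g-\Pi^\top\mathbf g$ for all probes takes $O(Gnm)=\tilde O(Nm)$ operations. Each such vector has at most $2m$ nonzero entries. Each row then obtains $\mathbf r_i^\top\mathbf g=\mathbf a_i^\top(\mathbf g-\Pi^\top\mathbf g)$ in $O(m)$ steps. ∎

### B.3 Proof of Lemma 3

*Error of one estimate.* By (4),

$$X:=\hat x_{ib}-x_{ib}=\mathbf r_i^\top(\mathbf g_b-\mathbf v^b).$$

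By (3), this is a sum of $t$ independent centered terms bounded by $\beta=2\rho/t$. Its variance $V$ is at most $2N\|\mathbf r_i\|^2/t$.

*Coverage.* We claim that $\Pr[X\le\beta]\ge1/16$. If $V\le\beta^2$, Cantelli's inequality gives probability at least $1/2$. Otherwise $\mathbb EX^4\le3V^2+\beta^2V\le4V^2$, and Hölder's inequality gives

$$\mathbb E|X|\ge V^{3/2}/\sqrt{\mathbb EX^4}\ge\sqrt V/2 .$$

Since $X$ is centered, $\sqrt V/4\le\mathbb E\max(-X,0)\le\sqrt{V\Pr[X<0]}$. This proves the claim, which also holds for $-X$.

So, except with probability $2e^{-\ell}$, one of the $16\ell$ estimates is at most $x_{ib}+\beta$ and one is at least $x_{ib}-\beta$. Every estimate is then within $w_{ib}$ of $x_{ib}$. Take a union bound over $i$, $b$ and $t$.

Let $x'=\max(\hat x_{i0},2/3)$. Since $x_{i0}\ge2/3$, we have $|x'-x_{i0}|\le w_{i0}$. Using $|o_{ib}|\le1$,

$$\Bigl|\frac{\hat x_{ib}}{x'}-o_{ib}\Bigr|=\frac{|(\hat x_{ib}-x_{ib})+o_{ib}(x_{i0}-x')|}{x'}\le\frac32(w_{ib}+w_{i0}).$$

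Thus $o_{ib}\in I_{ib}$, and every returned code is correct.

*Cost.* Define the intervals for all $t$, whether or not the query has finished. They are independent of the offsets. Bounding the largest of $16\ell$ errors by their Euclidean norm gives

$$\mathbb Ew_{ib}\le8\sqrt{2\ell N/t}\,\|\mathbf r_i\|+2\rho/t .$$

An interval of length $w$ contains a rounding threshold with probability at most $w/\Delta$. Query $i$ therefore remains unfinished after size $t$ with probability

$$\tilde O\bigl(h\sqrt{N/t}\,\|\mathbf r_i\|+h\rho/t\bigr).$$

Its next stage takes $\tilde O(t+m)$ steps. This includes the dense stage, which follows a size $t>N/2$. Summing over the $O(\ell)$ sizes gives $\tilde O(n_{\rm ex}+m+h\rho+hN\|\mathbf r_i\|)$ steps for query $i$.

The $\tilde O(d)$ shared vectors in (4) take $\tilde O(Nn)$ operations each, or $\tilde O(Nn)$ steps in total. ∎

### B.4 Proof of Theorem 1

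*(i)* By Lemma 3, a run that finishes without failure is correct. The total failure probability over all runs is $O(Nd\ell^4)e^{-\ell}\le\delta$ when $C$ is large. Interleaving with dense attention gives the bound $\tilde O(N^2)$.

*(ii)* Fix $1\le k\le\sqrt N$. Let $\theta_*$ be the smallest available level that is at least $T_k^2/k$. It exists because $T_k^2\le\kappa$, and

$$T_k^2\le k\theta_*\le2T_k^2+80k\kappa/N .$$

Let $n$ be the power of two in $[672k\ell,1344k\ell)$. Consider a run with these parameters, and count all later quantities as zero once it is abandoned.

By Lemma 2, $\mathbb E\Phi\le14k\theta$ after the round at any level $\theta\ge\theta_*$. The first round starts from $\Phi\le4\kappa$ and selects at most one row in expectation. A later round at level $\theta$ follows one at level $2\theta$, so it selects at most $3\cdot28k=84k$ rows in expectation. There are at most $\ell$ rounds. By Markov's inequality, the row limit is exceeded with probability at most $1/8$.

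By Lemma 1, the final predictor has $\mathbb E\sum_i\|\mathbf r_i\|^2\le42k\theta_*$. Call the run *good* if it reaches line 4 without failure and $\sum_i\|\mathbf r_i\|^2\le336k\theta_*$. A second use of Markov's inequality shows that it is good with probability at least $1/2$. This event is independent of the offsets.

Lines 1–3 take $\tilde O(N(n_{\rm ex}+m))$ steps. In a good run, the Cauchy–Schwarz inequality gives

$$\sum_i\|\mathbf r_i\|=O\bigl(\sqrt N\,T_k+\sqrt{k\kappa}\bigr).$$

By Lemma 3, its expected number of steps per query is

$$\tilde O\bigl(n_{\rm ex}+k+h\kappa+h\sqrt{k\kappa}+h\sqrt N\,T_k\bigr).$$

Since $h\ge1$, both $h\kappa$ and $h\sqrt{k\kappa}$ are at most $k+\kappa h^2$.

None of the $\ell$ copies is good with probability at most $2^{-\ell}\le1/N$. This case adds $\tilde O(N)$ expected steps. Otherwise, HOLOS takes at most $O(\ell^3)$ times as long as the good copy of smallest index. Minimizing over $k$ proves (1). ∎

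### B.5 Proof of Theorem 2

Suppose an algorithm solves the class at cost $Q$. Stopped after $4Q$ evaluations, it still succeeds with probability at least $1/2$. For any input distribution, we can fix its coins and keep this success probability. It therefore suffices to rule out deterministic algorithms with a fixed budget.

*Common construction.* Split the queries into $K$ known types, each with at least $N/(2K)$ queries. Half of the keys have value $0$ and logit $0$. The other half are *active*. They have value $1$ and logit $\log(1+\alpha x_{cj})$ for type $c$, where $x_{cj}\in\{0,1\}$ and $0<\alpha\le1$. With $n_c=\sum_jx_{cj}$, the output of type $c$ is

$$f(n_c)=\frac{N/2+\alpha n_c}{N+\alpha n_c},\qquad\text{where } f'\ge\frac{2\alpha}{9N}\ \text{ on }[0,N/2].$$

The input is 2-diffuse, and $P$ has rank at most $K$. Each entry differs from $1/Z_i$ by at most $\alpha/N$, so $T_1\le\alpha$.

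**Lemma 4.** *Draw $x$ independently of the offsets, and a type $c$ independently of both. Let a $\sigma$-field $\mathcal H$ determine $c$, the offsets, the algorithm's answer and an integer $F$. Suppose that, given $\mathcal H$, $n_c$ is a constant plus a $\mathrm{Binomial}(F,1/2)$ variable. If $\Pr[F\ge F_0]\ge3/4$ and $\sqrt{F_0}\ge1000\max(1,K\Delta/\alpha)$, the algorithm succeeds with probability below $1/2$.*

*Proof.* The rounding thresholds of the queries of type $c$ cut the line into gaps. Correct codes identify the gap containing $f(n_c)$. On either side of $f(n_c)$, the probability of having no threshold within $10K\Delta/N$ is at most $e^{-5}$. So this gap is longer than $20K\Delta/N$ with probability at most $2e^{-5}$.

A gap of at most that length contains at most $90K\Delta/\alpha+1$ possible outputs. Given $\mathcal H$, the gap named by the algorithm is fixed, and each output has probability at most $1/\sqrt F$. The success probability is therefore at most $1/4+2e^{-5}+0.091<1/2$. ∎

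*(i)* Take $K=\lfloor M_\tau/4000\rfloor$ and $\alpha=\tau_K$. By the definition of $M_\tau$,

$$\sqrt N\,\alpha/\Delta\ge M_\tau-K\ge2000K .$$

The inputs lie in the class, since $T_k\le\alpha\le\tau_k$ for $k\le K$ and $T_k=0$ for $k\ge K$.

Let the $x_{cj}$ be independent fair bits, and allow $NK/16$ evaluations. For at least three quarters of the types, at least $N/4$ bits remain unread. Given the offsets and the transcript, unread bits are independent and fair. Lemma 4 applies with uniform $c$ and $F_0=N/4$. Hence $Q\ge NK/64=\Omega(NM_\tau)$.

*(ii)* Take $\alpha=1$ and $K=\lfloor(N/\Delta^2)^{1/3}/200\rfloor$, so that $2\le K\le\sqrt N$. Give each active key an independent uniform label in $\{1,\dots,K\}$, and label each query by its type. A query or key with label $c$ is the vector $\sqrt{\log2}\,\mathbf e_c$, and inactive keys are zero. This realizes the common construction. Every informative inner product *tests* whether an active key has the same label as a query or another active key. Allow $10^{-6}NK$ tests.

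*Most keys stay free.* Call an active key *free* while it has taken part in at most $K/100$ tests, all negative. Given the offsets, the transcript and all other labels, the label of a free key is uniform on at least $0.99K$ possibilities. A test involving a free key is therefore positive with probability at most $2/K$.

Each test involves at most two keys. So positive tests remove at most $4\cdot10^{-6}N$ free keys in expectation, and at most $200\cdot10^{-6}N$ keys exceed $K/100$ tests. The expected fraction of active keys that are not free at the end is below $0.001$.

*Swapping two labels.* Independently choose a uniform pair of distinct labels $c,c'$. Call a key *swappable* if its label is in $\{c,c'\}$ and it was never tested against anything with a label in $\{c,c'\}$. Let $F$ count these keys.

Relabeling swappable keys within $\{c,c'\}$ changes no test result. It therefore preserves the transcript and the set of swappable keys. For fixed offsets and $c,c'$, these relabelings partition all labelings into cubes. Let $\mathcal H$ record the offsets, the pair and the cube. Given $\mathcal H$, $n_c$ is a constant plus a $\mathrm{Binomial}(F,1/2)$ variable.

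*Many keys are swappable.* Let $\mu=N/(2K)$, and let $Y$ count the keys with label $c$ that are not swappable. A free key with label $c$ is swappable unless $c'$ is the label of one of its test partners. Given the labeling and $c$, this has probability at most $(K/100)/(K-1)\le0.02$. Hence $\mathbb EY\le0.021\mu$, and $\Pr[Y>\mu/4]\le0.1$.

Chebyshev's inequality gives $\Pr[n_c<\mu/2]\le4/\mu\le0.1$. So $F\ge n_c-Y\ge N/(8K)$ with probability at least $0.8$.

For large $N$, the choice of $K$ gives $\sqrt{N/(8K)}\ge1000\max(1,K\Delta)$. Lemma 4 applies, and $Q=\Omega(NK)=\Omega(N^{4/3}\Delta^{-2/3})$. ∎
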